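# Lower Bounds For Nested Markov Likelihoods In Path Dependent Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete, fully observed path dependent structural equation model (PDSEM) can be fitted by maximum likelihood and simulated at a cost per step that is polynomial in its dimension. Srinivasan et al. (2020) left open whether nested Markov likelihoods allow the same when some variables are hidden. We give worst-case obstructions for binary variables.

For the bidirected chain on $n$ vertices, whose model has dimension $n(n+1)/2$, deciding whether Möbius parameters define a positive distribution is coNP-complete. The maximum average log-likelihood of arbitrary data cannot be approximated within $n^{1-\varepsilon}$ in polynomial time unless NP ⊆ BPP. Unless the polynomial hierarchy collapses, no polynomial-time sampler with unconstrained parameters has a range that matches this model within total variation distance 0.3.

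Under a non-uniform exponential time hypothesis, we determine all families of graphs whose parameters can be checked in polynomial time. Finally, if hidden variables may cross one transition, checking finite-order, time-homogeneous parameters is undecidable for a fixed transition diagram. These results concern the nested Markov model, which is larger than the set of hidden variable margins.

## 1 Introduction

Many processes pass through stages that differ in their variables and causal structure. In a surgery, for instance, a poor result at one stage may send the team back to an earlier one, so the choice of surgeon affects which stages occur at all. Srinivasan et al. (2020) introduced PDSEMs to describe such processes, and gave formulas that identify their counterfactual trajectories.

Using these formulas requires a statistical model for each transition. When all variables are observed, one fits a Bayesian network and runs it forward. With hidden variables, the natural replacement is the nested Markov model (Richardson et al., 2023). Srinivasan et al. observe in their Appendix D that existing methods pass through an exponentially large probability table, even when the model has few parameters. They pose efficient inference based on this model as an open problem.

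In this paper, we show that fitting and simulating within the nested Markov model cannot be made efficient in general, under standard complexity assumptions. The obstacle is the shape of the parameter space. Every large district, however sparse, contains a copy of the unit ball of a matrix norm that is NP-hard to compute. This has three consequences.

1. Checking parameters is coNP-complete for a chain. Under a non-uniform exponential time hypothesis, it takes polynomial time on a family of graphs only when writing out the district tables already does (Section 3).
2. On a chain, even very coarse likelihood maximization is hard, and no reparameterization yields an efficient sampler that ranges over the model (Section 4).
3. Unconditionally, a distribution can satisfy every defining independence of the chain up to a superpolynomially small error, and still be nearly singular to every distribution in the model (Section 4).

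We also show that path dependence turns hardness into undecidability once a hidden variable may influence the next stage (Section 5).

## 2 Background

We first describe the models and earlier work on them, and then the complexity assumptions we use.

### 2.1 PDSEMs With Hidden Variables

A PDSEM has a finite diagram of states, a causal graph for the initial state, and a conditional causal graph for each allowed transition. A variable $S$ in each graph selects the next state. The identification theory of Srinivasan et al. rests on three assumptions.

**Assumption 1.** Hidden variables have no children at later time steps.

**Assumption 2.** The variables of a state have the same state spaces however that state is entered.

**Assumption 3.** The variables $S$ are observed.

Under these assumptions, the likelihood is a product of nested Markov likelihoods, with separate parameters for each graph. Any acyclic directed mixed graph (ADMG) can describe the initial state, or a transition that ignores the preceding variables, once an isolated vertex $S$ is added. Lower bounds for ADMGs are therefore lower bounds for PDSEMs satisfying Assumptions 1–3.

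### 2.2 The Nested Markov Model And Its Parameters

Observed variables other than $S$ take values $\pm1$, and $\chi_C(x)=\prod_{v\in C}x_v$. Total variation distance, written TV, is half the $\ell_1$ distance.

A *district* of an ADMG $\mathcal G$ is a connected component of its bidirected edges. A vertex is *fixable* if no other vertex of its district is its descendant. Fixing it removes all edges with an arrowhead at it, and divides the current kernel by its conditional given the rest of its district and the parents of that district. A set is *intrinsic* if it is bidirected connected and its complement can be fixed one vertex at a time.

A positive law is in the *nested Markov model* if there are kernels $q_D(x_D\mid x_{\mathrm{pa}(D)\setminus D})$, one for each intrinsic set, such that every kernel obtained by fixing is the product of $q_D$ over the remaining districts.

An intrinsic set $D$ has head $H=D\setminus\mathrm{pa}(D)$ and tail $T=\mathrm{pa}(D)$. The *Möbius parameters* are

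$$\theta_H(x_T)=q_D(X_H=+\mathbf 1\mid x_T).\tag{1}$$

Their number $d(\mathcal G)$ is the dimension of the model, and is at least the number of vertices.

**Fact 1** (Evans and Richardson, 2019). *There is a polynomial map $\Phi=\prod_D\Phi_D$, with one factor per district, from parameter vectors to real functions of $x$. The factor $\Phi_D$ depends on $x$ through $x_{D\cup \mathrm{pa}(D)}$, and each of its values is a signed sum of at most $2^{|D|}$ explicitly given products of parameters. Call $\theta$ **valid** if $\Phi(\theta)$ is everywhere positive. Then $\Phi$ maps the valid vectors bijectively onto the positive laws in the model, with inverse (1) and with $\Phi_D=q_D$.*

Existing fitting methods work with the cells of these tables (Drton and Richardson, 2008; Shpitser et al., 2012). Evans and Richardson (2013) determine when a particular marginal log-linear parameterization of the ordinary Markov model is variation independent. Shpitser et al. (2011) compute interventional distributions from given parameters, in time exponential in a width of the graph. We know of no earlier hardness result for checking or fitting these models that is measured against their dimension.

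The closest results concern other positivity problems.

- Membership in the region of Shearer (1985) is #P-hard (Harvey et al., 2018). This corresponds to a bidirected model in which only singleton parameters are nonzero. The input there is short, but the dimension may be exponential.
- Recognizing P-matrices, and hence valid determinantal laws, is coNP-complete (Coxson, 1994). Laws on the bidirected chain are determinantal, but with kernels of a restricted form (Borodin et al., 2010).
- Positivity of general matrix product operators is NP-hard, and is undecidable at unbounded length (Kliesch et al., 2014).

### 2.3 Complexity Assumptions

For a real matrix $M$, let $\|M\|=\max u^{\top}Mv$, where $u,v$ range over sign vectors. Computing this norm is NP-hard (Rohn, 2000; Alon and Naor, 2006). Our reductions start from MAX-CUT, which asks whether a multigraph has a cut with at least $c$ edges.

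One theorem uses the following non-uniform version of the exponential time hypothesis of Impagliazzo et al. (2001).

**Hypothesis E.** There is $\kappa>0$ such that, for all large $s$, every circuit deciding satisfiability of 3-CNF formulas with at most $s$ clauses has size at least $2^{\kappa s}$.

## 3 Valid Parameters In Hidden Variable PDSEMs

### 3.1 A Simple Graph

Suppose a stage of a surgery records $n$ binary measurements, and each adjacent pair has its own hidden common cause. The latent projection is the chain

$$X_1\leftrightarrow X_2\leftrightarrow\cdots\leftrightarrow X_n.$$

Let $\mathcal N_n$ be the set of laws with $X_{<i}\perp\!\!\!\perp X_{>i}$ for every $i$. Its positive members are the positive laws in the nested Markov model. There is one Möbius parameter per interval, so $d=n(n+1)/2$.

A law in $\mathcal N_n$ is also determined by its interval moments $m_I=\mathbb E\chi_I$, because $\mathbb E\chi_C$ factorizes over the maximal intervals of $C$. Fourier inversion gives

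$$p(x)=2^{-n}Z_n(m,x),\qquad Z_n(m,x)=\sum_{C\subseteq[n]}\chi_C(x)\prod_{I\text{ a maximal interval of }C}m_I.\tag{2}$$

Splitting on the interval that contains $t$, if there is one, gives

$$Z_t=Z_{t-1}+\sum_{i=1}^{t}m_{[i,t]}\,\chi_{[i,t]}(x)\,Z_{i-2},\qquad Z_{-1}=Z_0=1.\tag{3}$$

Any single cell is therefore easy to compute. A given positive law is also easy to sample, since $p(x_t\mid x_{<t})=Z_t/(2Z_{t-1})$. The difficulty lies in knowing which parameters define a law.

For example, take $n=5$ and let only the intervals $[2,4],[2,5],[1,4],[1,5]$ have nonzero moments. Arrange these in a $2\times2$ matrix $M$. The four intervals overlap, so (2) becomes

$$p(x)=2^{-5}(1+u^{\top}Mv),\qquad u=(x_2x_3,\ x_1x_2x_3),\quad v=(x_4,\ x_4x_5).$$

The four signs in $u$ and $v$ can be chosen freely. Hence $p$ is positive exactly when $\|M\|<1$. A longer chain accommodates a larger matrix, which leads to our first result.

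**Theorem 1.** *Deciding whether a rational vector of Möbius parameters for a bidirected chain is valid is coNP-complete.*

### 3.2 Arbitrary Graphs

The same construction works in any district.

**Lemma 1.** *Let $\mathcal G$ be an ADMG on $n$ vertices that has a district of size at least $3r+1$, or is the chain on $2r+1$ vertices. There are distinct bidirected connected sets $C_{ij}$, $1\le i,j\le r$, all containing one vertex $\rho$, with the following properties. For a real $r\times r$ matrix $M$, put*

$$p_M(x)=2^{-n}\Big(1+\sum_{i,j}M_{ij}\chi_{C_{ij}}(x)\Big).$$

*(a) We have $\chi_{C_{ij}}=u_iv_j$, where $(u,v)$ is uniform on $\{\pm1\}^{2r}$ when $x$ is uniform. In particular, $p_M$ is positive if and only if $\|M\|<1$.*

*(b) For every vertex set $R$, the margin of $p_M$ on $R$ is*

$$p_M(x_R)=2^{-|R|}\Big(1+\sum_{C_{ij}\subseteq R}M_{ij}\chi_{C_{ij}}(x)\Big).\tag{4}$$

*It is the product of the margins on the bidirected components of $R$.*

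*(c) If $\|M\|<1$, then $p_M$ is in the nested Markov model of $\mathcal G$, with $q_D=p_M(x_D)$.*

Let $k(\mathcal G)$ be the size of the largest district. The largest district table has between $2^k$ and $2^kd$ cells.

**Theorem 2.** *Assume Hypothesis E, and let $\mathfrak G$ be any family of ADMGs. Validity of rational Möbius parameters for graphs in $\mathfrak G$ is decidable in polynomial time if and only if $2^{k(\mathcal G)}$ is bounded on $\mathfrak G$ by a polynomial in $d(\mathcal G)$.*

Thus checking parameters is hard on every family whose district tables are superpolynomial in the dimension. Bounding the degree or the treewidth does not change this.

## 4 Fitting And Simulating Nested Markov Models

One might hope that an exponentially rare negative cell has no statistical importance, because a small change to the law would repair it. For a directed acyclic graph (DAG), small defects can indeed be repaired. If each ordered local Markov independence holds up to $\ell_1$ error $\zeta$, replacing the conditionals one at a time gives a law in the model within $n\zeta$. The chain behaves very differently.

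**Theorem 3.** *Fix $\varepsilon\in(0,1)$. There are $\alpha>0$ and a polynomial-time map from sufficiently large nontrivial MAX-CUT instances to positive laws $P$ on $\{\pm1\}^n$, with $n$ polynomially related to the instance size. The law $P$ can be evaluated exactly, and sampled with exponentially small error, in polynomial time. Moreover:*

*(a) For every $i$, $\ \|P(x_{<i},x_{>i})-P(x_{<i})P(x_{>i})\|_1\le e^{-n^\alpha}$.*

*(b) If the required cut does not exist, some positive $Q\in\mathcal N_n$ has $\mathrm{TV}(P,Q)\le e^{-n^{\alpha}}$.*

*(c) If the cut exists, every $Q\in\mathcal N_n$ satisfies*

$$1-\mathrm{TV}(P,Q)\ \le\ \sum_x\sqrt{P(x)Q(x)}\ \le\ e^{-n^{1-\varepsilon}}.$$

Here an instance with $e$ edges is *nontrivial* if $e/2<c\le e$. The answer is immediate for other instances.

Parts (a) and (c) give laws that almost satisfy every defining equation of the model and are almost singular to all of its members. Parts (b) and (c) show that recognizing this situation is NP-hard.

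We apply the theorem first to fitting. For data $x^{(1)},\dots,x^{(N)}$, let

$$\ell(Q)=\frac1N\sum_{s=1}^N\log Q(x^{(s)}),\qquad \ell^*=\max_{Q\in\mathcal N_n}\ell(Q).$$

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Unless NP ⊆ BPP, no randomized algorithm running in time polynomial in $n$ and $N$ approximates $\ell^*$ within additive error $n^{1-\varepsilon}$, with probability at least $2/3$, on every data set.*

The exponent is optimal, since the uniform law is always within $n\log2$ of the maximum. The likelihood of given parameters is easy to evaluate, so finding valid parameters that nearly attain $\ell^*$ is also hard.

Next we ask whether different coordinates would help. A *simulator* is a randomized polynomial-time algorithm that takes $1^n$ and an arbitrary bit string $\varphi$ of a prescribed polynomial length, and outputs a point of $\{\pm1\}^n$. Write $Q_\varphi$ for the law of its output. The simulator *represents the models within $\delta$* if, for all large $n$:

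- every $Q_\varphi$ is within TV distance $\delta$ of some law in the model; and
- every positive law in the model is within TV distance $\delta$ of some $Q_\varphi$.

For a given DAG of polynomial dimension, ancestral sampling from rounded conditional probability tables achieves an exponentially small $\delta$.

**Theorem 5.** *If a simulator represents the models $\mathcal N_n$ within $0.3$, then coNP ⊆ AM, and the polynomial hierarchy collapses.*

No smoothness or injectivity is assumed, and the simulator may have many more parameters than the model. In particular, the theorem covers any variation independent parameterization that needs only polynomial precision and permits polynomial-time sampling.

## 5 PDSEMs With Hidden Variables That Cross A Transition

Under Assumption 1, validity for a fixed PDSEM is a finite list of polynomial inequalities. We now relax that assumption by one time step, as in Figure 3(b) of Srinivasan et al., and keep Assumptions 2 and 3.

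Let each non-absorbing state contain a binary variable $X_t$, a hidden variable $H_t$, and a variable $S_t$ with no parents. The only edges are $H_t\to X_t$ and $H_t\to X_{t+1}$. Along any state sequence $\sigma_1,\dots,\sigma_n$, the latent projection on the $X_t$ is the bidirected chain.

Districts are now unbounded, so a finite-dimensional likelihood needs a truncation. We use the following one. A *specification of order $L$* assigns a number $m(\omega)$ to each walk $\omega$ of at most $L$ states in the transition diagram. Along $\sigma$, the interval $[i,j]$ receives the moment $m(\sigma_i,\dots,\sigma_j)$ if its length is at most $L$, and zero otherwise. The specification is *valid* if (2) is positive for every $x$ and every finite walk $\sigma$ from the initial state through non-absorbing states.

**Theorem 6.** *There is a fixed transition diagram with 89 non-absorbing states for which validity of a rational specification of order 19 is undecidable.*

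Consequently, this finite-dimensional parameter space is not described by any finite system of polynomial inequalities with rational coefficients. The proof uses the choice of trajectory to choose a product of matrices. Unlike Theorem 3, the result concerns exact validity, and we claim no gap.

## 6 Conclusions

Small dimension makes a DAG model easy to check, fit and simulate over its whole parameter space. We have shown that, under the stated complexity assumptions, each of these properties fails for the nested Markov model of a binary chain. The likelihood-based method for fully observed PDSEMs therefore has no efficient extension to nested Markov likelihoods that works on all inputs.

The results leave room for other methods. Sampling one law from parameters known to be valid can be easy, as (3) shows. Theorem 4 concerns worst-case data, and does not exclude estimators that may leave the model or that assume correct specification. Finally, $\mathcal N_n$ contains, for large $n$, laws that no hidden variable DAG with this projection generates (Aaronson et al., 1989), and we do not claim that our hard instances are hidden variable margins. Whether Theorem 5 holds for the set of margins is a natural next question.

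# Appendix

## A Matrix preliminaries

We use the known reduction from cuts to the norm $\|\cdot\|$, with a convenient scaling. Multigraphs have no loops or isolated vertices.

**Lemma 2.** *From a nontrivial MAX-CUT instance with $e$ edges, one can compute in polynomial time a rational matrix $M$ of order $r=2e$ such that:*

*(a) $\|M\|\ge1+1/(2r)$ if the required cut exists, and $\|M\|<1$ otherwise;*

*(b) $\sum_{i,j}|M_{ij}|\le2$;*

*(c) no integer combination of the entries of $M$ equals $-1$.*

*Proof:* Let $B$ have one row per edge, with $+1$ and $-1$ in the columns of its endpoints, and pad it with zeros to order $2e$. For a sign vector $v$, the maximum of $u^{\top}Bv$ over $u$ is twice the size of the cut defined by $v$.

Put $M=2B/(4c-1)$. Then $\|M\|$ is $4/(4c-1)$ times the maximum cut size, which gives (a). The absolute entries sum to $4e/(4c-1)\le2$, which gives (b). Part (c) holds because $4c-1$ is odd. ∎

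## B Proofs

### B.1 Proof of Lemma 1

Take a spanning tree of the bidirected edges of the district, which has $k\ge 3r+1\ge4$ vertices. Let $\rho$ be a centroid, so every component left after deleting $\rho$ has at most $k/2$ vertices.

These components can be split into two groups of at least $(k-1)/3$ vertices each. If one component is that large, it forms the first group, and at least $k/2-1\ge(k-1)/3$ vertices remain. Otherwise, add components to the first group until it reaches that size. It then has fewer than $2(k-1)/3$ vertices. For the chain on $2r+1$ vertices, use the middle vertex and its two sides instead.

Choose distinct vertices $a_1,\dots,a_r$ in the first group and $b_1,\dots,b_r$ in the second. Let $C_{ij}$ be the tree path from $a_i$ to $b_j$. It contains $\rho$.

(a) Let $u_i$ be the product of $x$ along the path from $a_i$ to $\rho$, including $\rho$. Let $v_j$ be the product along the path from $b_j$ to $\rho$, excluding $\rho$. Then $\chi_{C_{ij}}=u_iv_j$. Choosing the values of $x$ outward from $\rho$ produces any desired $(u,v)$. The map $x\mapsto(u,v)$ is thus a surjective group homomorphism, and preserves the uniform law. Finally, the minimum of $u^{\top}Mv$ is $-\|M\|$.

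(b) Summing over a coordinate removes every character that contains it, which gives (4). All surviving sets $C_{ij}$ are connected and contain $\rho$, so they lie in one bidirected component of $R$. The margins on the other components are uniform, and the factorization follows. Positivity was not used.

(c) We show by induction that fixing the complement of $R$ yields $p_M(x_R)$. Suppose a vertex $w\in R$ is fixed next. By (b), the districts of $R$ are independent under the current kernel, and that kernel does not depend on fixed variables. The conditional of $X_w$ used in fixing therefore equals its conditional given all of $X_{R\setminus\{w\}}$. Dividing by it gives $p_M(x_{R\setminus\{w\}})$. By (b), each of these kernels is the product of $p_M(x_D)$ over its districts. ∎

### B.2 Proof of Theorems 1 and 2

*The reduction.* Let $\mathcal G$ be as in Lemma 1. For each intrinsic set $D$ with head $H$ and tail $T$, define

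$$\theta^M_H(x_T)=\frac{p_M(X_H=+\mathbf 1,\ x_{D\setminus H})}{p_M(x_{D\setminus H})}.$$

By (4), this is a rational function of $M$, computable in polynomial time.

If $\|M\|<1$, Lemma 1(c) shows that $\theta^M$ is the parameter vector of $p_M$. Fact 1 then gives $\Phi(\theta^M)=p_M$. This is an identity between rational functions on an open set, so it holds wherever the denominators are nonzero. By Lemma 2(c), that includes the matrices of Lemma 2. For those matrices,

$$\theta^M\text{ is valid}\iff\|M\|<1\iff\text{the required cut does not exist}.\tag{5}$$

*Theorem 1.* On the chain with $2r+1$ vertices there are $O(r^2)$ parameters, so (5) proves coNP-hardness.

For membership in coNP, a certificate of invalidity is a point $x$ with $\Phi(\theta)(x)\le0$. Let $O=\{i:x_i=+1\}$. Inclusion–exclusion gives

$$\Phi(\theta)(x)=\sum_{C\supseteq O}(-1)^{|C\setminus O|}\prod_{I\text{ a maximal interval of }C}\theta_I.$$

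Splitting on the last interval, as in (3), evaluates this sum with $O(n^2)$ operations on numbers of polynomial length.

*Theorem 2.* By Fact 1, $\theta$ is valid exactly when every $\Phi_D$ is positive. A district $D$ is intrinsic with tail $\mathrm{pa}(D)$, so $2^{|\mathrm{pa}(D)|}\le d$. Hence $\Phi_D$ has at most $2^kd$ values, each a sum of at most $2^k$ products. Checking them all takes polynomial time when $2^k$ is polynomial in $d$.

Conversely, suppose $2^k$ is not polynomially bounded in $d$. Then $\mathfrak G$ contains a sequence of graphs with $k\to\infty$ and $d=2^{o(k)}$.

The standard reduction through not-all-equal satisfiability turns a 3-CNF formula with at most $s$ clauses into a MAX-CUT instance with $O(s)$ edges (Papadimitriou, 1994, Chapter 9). For a suitable constant $C$ and $s=\lfloor k/C\rfloor$, each such instance is either trivial or yields a matrix of order at most $(k-1)/3$.

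Hard-wire the graph, its intrinsic sets and the paths $C_{ij}$ into a circuit. The circuit computes $\theta^M$ and runs the supposed polynomial-time algorithm. By (5), it decides satisfiability. Its size is polynomial in $d$ and $k$, and hence is $2^{o(s)}$. This happens for infinitely many $s$, contradicting Hypothesis E. ∎

### B.3 Proof of Theorem 3

*One block.* Take $M$ of order $r$ from Lemma 2. Let $M'$ be block diagonal with $r$ copies of $M/r$. Then $\|M'\|=\|M\|$ and $\sum|M'_{ij}|\le2$. Apply Lemma 1 to the chain on $b=2r^2+1$ vertices, and write $p_{M'}=2^{-b}(1+f)$.

For uniform $x$, the value $f(x)$ is an average of $r$ independent centered variables in $[-2,2]$. Hoeffding's inequality gives

$$\Pr(|f|>1/2)\le2e^{-r/32}.\tag{6}$$

Let $g=f\cdot\mathbb I(|f|\le1/2)$ and $\tilde p=2^{-b}(1+g)$. Changing the sign of $x_\rho$ changes the signs of $f$ and $g$. Hence $\tilde p$ is a positive law. To sample it, draw the other coordinates uniformly, and then draw $x_\rho$ with probability $(1+g)/2$. Since $|f|\le2$, (6) gives

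$$\eta:=\|\tilde p-p_{M'}\|_1\le4e^{-r/32}.$$

*Distance of one block from the model.* Suppose the cut exists. Let $m$ assign $M'_{ij}$ to the interval $C_{ij}$ and zero to the other intervals. The $C_{ij}$ overlap, so $Z_b(m,x)=1+f(x)$. By Lemma 2(a), some $x^*$ has $Z_b(m,x^*)\le-1/b$.

Let $Q\in\mathcal N_b$ have interval moments $m'$, so that $Z_b(m',x^*)\ge0$. Put $\Delta_I=|m'_I-m_I|$ and $\Delta=\sum_I\Delta_I$. The polynomial (2) is multilinear in the moments, with coefficients in $\{0,\pm1\}$. Therefore

$$|Z_b(m',x^*)-Z_b(m,x^*)|\le\prod_I(1+|m_I|+\Delta_I)-\prod_I(1+|m_I|)\le e^2(e^\Delta-1).$$

If $\Delta\le1/(16b)$, the right side is at most $2e^2\Delta<1/b$, which is impossible. There are at most $b^2$ intervals, so some $\Delta_I$ exceeds $1/(16b^3)$. As $|\chi_I|=1$, it follows that $\|Q-p_{M'}\|_1>1/(16b^3)$.

For large $r$ we have $\eta\le 1/(32b^3)$, and so $\mathrm{TV}(\tilde p,Q)\ge1/(64b^3)$. The affinity $\mathrm{Aff}(p,q)=\sum\sqrt{pq}$ satisfies $1-\mathrm{TV}\le\mathrm{Aff}\le\sqrt{1-\mathrm{TV}^2}$. Hence

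$$\mathrm{Aff}(\tilde p,Q)\le\exp\big(-1/(8192\,b^6)\big)\qquad\text{for all }Q\in\mathcal N_b.\tag{7}$$

*Many blocks.* Put $h=\lceil7/\varepsilon\rceil$, $K=b^h$ and $n=K(b+1)$. Let $P$ consist of $K$ independent copies of $\tilde p$, each followed by one independent uniform sign. Define the possibly signed function $P_*$ in the same way from $p_{M'}$.

Both $K$ and $n$ are polynomial in $r$. Thus, for some $\alpha>0$ and all large $r$,

$$\zeta:=\|P-P_*\|_1\le(1+\eta)^K-1\le\tfrac14e^{-n^\alpha}.$$

By Lemma 1(b), $P_*$ satisfies all the independence equations exactly. The error in (a) is therefore at most $\zeta+(1+\zeta)^2-1\le4\zeta$. This proves (a).

If the cut does not exist, $P_*$ is a positive member of $\mathcal N_n$. This proves (b).

If the cut exists, take any $Q\in\mathcal N_n$. The blocks are separated by single coordinates, so under $Q$ they are mutually independent, and each has a law in $\mathcal N_b$. Affinity does not decrease under marginalization, and it multiplies over products. By (7),

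$$\mathrm{Aff}(P,Q)\le\exp(-b^{h-6}/8192).$$

Since $n\le2b^{h+1}$ and $(h+1)(1-\varepsilon)<h-6$, this is at most $e^{-n^{1-\varepsilon}}$ for large $r$. This proves (c). ∎

### B.4 Proof of Theorem 4

Apply Theorem 3 with $\varepsilon/2$, and put $\Lambda=n^{1-\varepsilon/2}$. Draw $N=n^4$ observations from $P$. The exponentially small sampling error changes the probabilities below by $o(1)$.

*Suppose the cut does not exist.* On the event $|f|>1/2$, the law $\tilde p$ agrees with the uniform law, so (6) also holds under $\tilde p$. With probability $1-o(1)$, every block of every observation therefore has $|f|\le1/2$. In that case $P$ and $P_*$ agree on the data, and $\ell^*\ge\ell(P)$.

*Suppose the cut exists.* We use a covering argument of the kind in Wong and Shen (1995). Put $\beta=2^{-n}e^{-2n}$. Divide the moment cube $[-1,1]^d$ into $e^{O(n^3)}$ boxes of side at most $\beta/n$. From each box that meets $\mathcal N_n$, choose a representative $Q'\in\mathcal N_n$.

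Each term of (2) is a product of at most $n$ moments in $[-1,1]$. Hence every $Q\in\mathcal N_n$ satisfies $Q\le Q'+\beta$ pointwise, where $Q'$ represents its box. Theorem 3(c) and the Cauchy–Schwarz inequality give

$$\mathbb E_P\sqrt{(Q'+\beta)/P}\ \le\ e^{-\Lambda}+\sqrt{2^n\beta}\ \le\ 2e^{-\Lambda}.$$

If some $Q$ in this box has $\ell(Q)\ge\ell(P)-\Lambda$, the product of $\sqrt{(Q'+\beta)/P}$ over the observations is at least $e^{-N\Lambda/2}$. By Markov's inequality, this has probability at most $(2e^{-\Lambda/2})^N\le e^{-N}$. A union bound over the boxes shows that $\ell^*\le\ell(P)-\Lambda$ with probability $1-o(1)$.

We can compute $\ell(P)$ to high precision, and $\Lambda>3n^{1-\varepsilon}$ for large $n$. An approximation of $\ell^*$ within $n^{1-\varepsilon}$ thus decides MAX-CUT with bounded error. ∎

### B.5 Proof of Theorem 5

We use the following result. Given two circuits that sample distributions, there is an Arthur–Merlin protocol that accepts when their TV distance is below $1/3$ and rejects when it is above $2/3$. This holds because Statistical Difference is in SZK, which is contained in AM ∩ coAM (see Sahai and Vadhan, 2003).

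Given a MAX-CUT instance, construct a sampler for the law $P$ of Theorem 3, with $\varepsilon=1/2$. If the cut does not exist, part (b) gives some $\varphi$ with

$$\mathrm{TV}(P,Q_\varphi)\le0.3+o(1).$$

If the cut exists, part (c) and the triangle inequality show that every $\varphi$ has

$$\mathrm{TV}(P,Q_\varphi)\ge0.7-o(1).$$

To prove that the cut does not exist, Merlin sends $\varphi$, and the parties run the protocol on the two samplers. Small or trivial instances are decided directly. Constant-round protocols of this form define AM (Babai and Moran, 1988), so coNP ⊆ AM. The polynomial hierarchy then collapses (Boppana et al., 1987). ∎

### B.6 Proof of Theorem 6

*Step 1: nonpositive moments.* Suppose all moments are nonpositive, and write $Z_t^+$ for the value of (3) at $x=+\mathbf 1$. We claim that if $Z_t^+>0$ for all $t\le n$, then $Z_t>0$ for all $x$ and all $t\le n$. This is the comparison principle of Shearer (1985) and Scott and Sokal (2005), specialized to intervals.

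We show by induction that $Z_t/Z_{t-1}\ge Z^+_t/Z^+_{t-1}>0$. The earlier inequalities imply $0<Z_{i-2}/Z_{t-1}\le Z^+_{i-2}/Z^+_{t-1}$ for $i\le t$. By (3),

$$\frac{Z_t}{Z_{t-1}}\ge1-\sum_{i\le t}|m_{[i,t]}|\frac{Z^+_{i-2}}{Z^+_{t-1}}=\frac{Z^+_t}{Z^+_{t-1}}.$$

A nonpositive specification is therefore valid exactly when $Z^+$ stays positive along every walk from the initial state.

*Step 2: an undecidable problem.* Post's correspondence problem with seven pairs of words is undecidable (Matiyasevich and Sénizergues, 2005). We encode it by matrices in the standard way (see Blondel and Canterini, 2003).

Write the words in the digits 1 and 2. An index sequence $w=w_1\dots w_s$ spells two strings, which we read as decimal integers $\lambda$ and $\mu$. Appending an index changes each integer by an affine map, so the six monomials of degree at most two in $(\lambda,\mu)$ change linearly. Add a seventh coordinate that is 1 for the empty sequence and 0 afterwards. This gives $7\times7$ integer matrices $A_1,\dots,A_7$ and vectors $y,f$ with

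$$F(w):=f^{\top}A_{w_s}\cdots A_{w_1}y=2(\lambda-\mu)^2-1+2\,\mathbb I(s=0).$$

The instance has no solution exactly when $F(w)>0$ for all $w$.

Identify $\mathbb Q^7$ with the subspace

$$\Xi=\Big\{\xi\in\mathbb Q^9:\ \sum_i\xi_i=0,\ \sum_i i\,\xi_i=0\Big\}.$$

Extend the matrices and the functional $f$ by zero on $\Xi^\perp$. We now have rational $9\times9$ matrices that preserve $\Xi$ and annihilate $\mathbf 1$, together with $y\in\Xi$ and $f^{\top}\mathbf 1=0$. Choose a rational $\delta>0$ so that every entry of $\delta A_1,\dots,\delta A_7$, $\delta y$ and $\delta f$ has absolute value at most $1/540$.

*Step 3: the transition diagram.* A *zone* is a directed path of 11 states. There is one initial zone, one zone for each of the seven indices, and one final state, for 89 states in all. The last state of each zone leads to the first state of every indexed zone, and to the final state. The final state leads to absorption.

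Complete trajectories correspond to index sequences $w$. Number the zones visited by $s=0,1,2,\dots$, starting with the initial zone. Only the following intervals receive nonzero moments.

- In the initial zone, $[1,j]$ has moment $-(1/18+\delta y_j)$, for $1\le j\le9$.
- The interval from position $a+2$ of a zone to position $j$ of the next zone has moment $-W(j,a)$, for $0\le a\le9$ and $1\le j\le9$. The array $W\ge0$ depends on the index of the second zone. The final state is treated as a zone with only the position $j=1$.

Each interval has length at most 19, and its moment is determined by its states. This is a nonpositive specification of order 19.

*Step 4: the recursion.* Let $z_s$ be the value of $Z^+$ at the end of zone $s$, and let $U_s(j)$ be its decrease at position $j\le9$ of that zone. There is no decrease at positions 10 and 11.

The value of $Z^+$ at position $a$ of zone $s$ is $z_s+\sum_{i>a}U_s(i)$, where position 0 is the one just before the zone. Put $B(j,i)=\sum_{a<i}W(j,a)$ for $1\le i\le10$. Then (3) becomes

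$$U_{s+1}(j)=B(j,10)\,z_s+\sum_{i=1}^9B(j,i)\,U_s(i),\qquad z_{s+1}=z_s-\sum_jU_{s+1}(j).\tag{8}$$

Any array with $0\le B(j,1)\le\dots\le B(j,10)$ arises from some $W\ge0$. We embed the signed matrices as small perturbations of such an array, following an idea of Turakainen (1969). For the zone with index $l$, and for $i\le9$, take

$$B(j,i)=\frac{i}{270}+\delta A_l(j,i),\qquad B(j,10)=\frac{10}{270}.$$

For the final state, take

$$B(1,i)=\frac{i}{15}-\delta f_i,\qquad B(1,10)=\frac{10}{15}.$$

The choice of $\delta$ makes every row nonnegative and nondecreasing.

We claim that

$$z_s=2^{-s-1},\qquad U_s=\frac{z_s}{9}\mathbf 1+\xi_s,\qquad\text{where }\xi_s=\delta^{s+1}A_{w_s}\cdots A_{w_1}y\in\Xi.\tag{9}$$

For $s=0$, we have $U_0=\mathbf 1/18+\delta y$ and $z_0=1/2$, as required. Suppose (9) holds at $s$. Then $\sum_i i\,U_s(i)=5z_s$, and (8) gives

$$U_{s+1}=\frac{15z_s}{270}\mathbf 1+\delta A_{w_{s+1}}\xi_s=\frac{z_s}{18}\mathbf 1+\xi_{s+1}.$$

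These entries sum to $z_s/2$. Hence $z_{s+1}=z_s/2$, and (9) holds at $s+1$.

*Step 5: positivity.* The decreases in the initial zone are nonnegative, so $Z^+\ge z_0>0$ there. If $Z^+$ is positive through zone $s$, then $W\ge0$ makes all decreases in zone $s+1$ nonnegative, so $Z^+\ge z_{s+1}>0$ there too. Thus $Z^+$ is positive everywhere before the final state.

Suppose the final state follows zone $s$. By (8) and (9), the decrease at that state is $z_s-\delta f^{\top}\xi_s$. The last value of $Z^+$ is therefore

$$\delta f^{\top}\xi_s=\delta^{s+2}F(w).$$

By Step 1, the specification is valid exactly when $F(w)>0$ for every $w$. By Step 2, this is undecidable. ∎
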